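# Transferring iid Statistical Guarantees to Uniformly Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any square integrable statistic of $n$ iid observations can be imitated from $O(n)$ observations of a stationary time series with the same marginal law. Outside a single event of small probability, the mean squared error is essentially preserved. The series must be absolutely regular with $\sum_j\beta_j/j<\infty$, and dependence must inflate the variances of sample averages by a bounded factor. Uniform mixing with $\sum_j\sqrt{\phi_j}/j<\infty$ suffices. Consequently, in every model for the marginal law, such dependence costs only constant factors in sample size and minimax accuracy for testing, for real functionals and for Hilbertian distances. It costs at most logarithmic factors for any separable metric, including the uniform and Wasserstein distances. We also transfer $L_2$ guarantees for regularized prediction, and show that geometric strong mixing cannot replace absolute regularity. The procedures are explicit but not computationally efficient.

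**Keywords:** Concentration Inequalities, Uniform Mixing, Absolute Regularity, Effective Sample Size, Minimax Rates, Density Estimation, U-statistics, Regularized Prediction.

## 1 Introduction

This note asks which statistical guarantees for iid samples remain attainable when the sample is a mixing time series. Arvanitis [1] carries one family of them over to uniformly mixing processes with $\sum_j\sqrt{\phi_j}<\infty$. He obtains concentration inequalities for kernel density estimators, applies them to regularized prediction, and leaves absolute regularity and strong mixing open. We treat all estimators and all models at once.

To our knowledge, the only general reduction available so far is blocking (see Berbee [3] and Yu [21]). One keeps $n$ equally spaced observations out of $T$ and couples them with an iid sample, with failure probability at most $n\beta_{T/n}$. This yields $n\asymp T^{a/(a+1)}$ when $\beta_j\asymp j^{-a}$, and only $n\asymp(\log T)^a$ when $\beta_j\asymp(\log j)^{-a}$. Results that avoid this loss use the structure of the statistic. Examples are bounded differences (Rio [11]), convexity (Samson [13]), the form of particular density estimators (Viennet [19], Zhao and Lin [22]), U-statistics of fixed order (Yoshihara [20]), and least squares (Ziemann et al. [23]).

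We give a reduction with $n\asymp T$ that uses no such structure. It needs absolute regularity at a logarithmic rate and a bound on the variances of sample averages. Both follow from the assumption of [1]. Under these conditions, the effective sample size for means is, up to a constant, also the effective sample size for every test and every real functional of the marginal law. Under strong mixing alone this is false: two iid observations can be worth more than any prescribed number of dependent ones.

The proof combines the decomposition of Hoeffding [5], Berbee's coupling, and extrapolation as in the generalized jackknife of Schucany, Gray and Owen [15]. Its nested blocks resemble those of Merlevède, Peligrad and Rio [8]. Koltchinskii and Li [7] use expansions over independent subsamples to estimate smooth functionals. The new step is a recursion that halves the number of independent blocks a statistic requires. It does so accurately enough to tolerate a constant proportion of failed couplings.

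Section 2 states and discusses the transfer inequalities. Section 3 applies them to minimax rates and prediction. The proofs are in Section 4.

## 2 Concentration Inequalities for Arbitrary Statistics

We observe $x_1,\dots,x_T$ from a strictly stationary process with values in a Polish space $\mathcal X$ and unknown marginal law $P$. A measurable function $\psi:\mathcal X^n\to\mathbb R$ represents a procedure designed for $n$ iid draws from $P$. We write $P^n\psi$ and $\sigma^2(\psi)$ for its mean and variance under the product law $P^n$.

The uniform mixing and maximal correlation coefficients between $(x_t)_{t\le0}$ and $(x_t)_{t\ge j}$ are denoted by $\phi_j$ and $\rho_j$ (see Bradley [4]). The absolute regularity coefficient is the total variation distance between their joint law and the product of their laws.

**Assumption 1.** *(i) The absolute regularity coefficients are bounded by a nonincreasing sequence $(\beta_j)$ with $\sum_j\beta_j/j<\infty$. (ii) For some $\tau\ge1$, every finite $U\subset\mathbb Z$ and every $g\in L_2(P)$,*
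$$\operatorname{Var}\Big(\sum_{t\in U}g(x_t)\Big)\le\tau\,|U|\operatorname{Var}g(x_0).$$

For a uniformly mixing process one may take $\beta_j=\phi_j$, and $\rho_j\le2\sqrt{\phi_j}$ (see [4]). The processes of [1] therefore satisfy Assumption 1 with $\tau=1+4\sum_j\sqrt{\phi_j}$.

Much slower mixing suffices, by the doubling argument of Ibragimov [6]. Let $s(N)$ be the supremum of the standard deviations of sums over at most $N$ dates, for $g$ of unit variance. Removing $h=\lceil N^{1/3}\rceil$ dates after the first $N$ gives $s(2N)\le\sqrt{2(1+\rho_h)}\,s(N)+h$. Iteration shows that (ii) holds whenever $\sum_j\rho_j/j<\infty$. Hence Assumption 1 holds if $\sum_j\sqrt{\phi_j}/j<\infty$. It also covers processes that are not uniformly mixing, such as the stationary Gaussian AR(1).

For an integer $m\ge1$, put
$$\gamma:=\frac{7\tau}{m},\qquad \eta(m):=16\sum_{r\ge0}\beta_{2^rm}.$$
Both tend to zero as $m\to\infty$, and neither depends on $n$.

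**Theorem 1** (Transfer Inequalities). *Suppose that Assumption 1 holds, $m\ge2^{34}\tau$, and $T\ge32nm$. There is a rule, depending only on $n$ and $m$, that assigns to each measurable $\psi:\mathcal X^n\to\mathbb R$ a statistic $\mathcal U\psi$ of $x_1,\dots,x_T$. On an extension of the probability space there is also an event $G$, the same for all $\psi$, with $\mathbb P(G)\ge1-\eta(m)$, such that the following hold.*

**A.** *For every $\psi\in L_2(P^n)$,*
$$\mathbb E\big[(\mathcal U\psi-P^n\psi)^2\,1_G\big]\le\gamma\,\sigma^2(\psi).\tag{1}$$
*In particular, for every $z\in\mathbb R$,*
$$\mathbb E\big[(\mathcal U\psi-z)^2\,1_G\big]\le(1+\gamma)\,P^n(\psi-z)^2.\tag{2}$$

**B.** *For every measurable $\psi$ and $s>0$ there is a statistic $\mathcal U_s\psi$, constructed from $\psi,s,n,m$ only, such that*
$$\mathbb P\big(\{|\mathcal U_s\psi-z|>3s\}\cap G\big)\le P^n(|\psi-z|>s)\tag{3}$$
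*for every $z$ for which the right side is at most $1/4$.*

**C.** *Suppose also that $\eta(m)+\phi_m\le1/8$ and $T\ge33qnm$ for an integer $q\ge1$. Let $\tilde\psi$ be a median of the values of $\mathcal U\psi$ on $q$ stretches of length $32nm$, separated by $m$ dates. Then, for every $\psi\in L_2(P^n)$,*
$$\mathbb P\Big(|\tilde\psi-P^n\psi|>8\sigma(\psi)\sqrt{\tau/m}\Big)\le e^{-q/8}.\tag{4}$$

Fixing a large $m$ makes $n$ proportional to $T$. If $z$ is the true value of a parameter, (2) and (3) then say that the risk and the concentration of any iid estimator are retained on $G$. The rule does not involve $P$, so (2) also retains adaptivity to unknown smoothness or sparsity. Since $G$ is common to all statistics, (2) can be integrated over a family of them, and (3) can be used in union bounds.

For $m\asymp T/n$, the right side of (1) is of order $(n\tau/T)\sigma^2(\psi)$. This is Hoeffding's variance bound for a U-statistic of order $n$ computed from $T/\tau$ iid observations. The order may be proportional to $T$. Nothing is required of $\psi$ on tuples of dependent observations, whose law may be singular with respect to $P^n$.

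As an example, consider the kernel estimator of [1] for a compactly supported $C^2$ density on $\mathbb R^p$, with bandwidth $(\log n/n)^{1/(p+4)}$. By Bernstein's inequality, its iid error at a given point exceeds $s=C(\log n/n)^{2/(p+4)}$ with probability at most $n^{-p-1}$. Apply (3) on a grid of mesh $1/n$ and interpolate by constants. The transferred estimator has uniform error $O((\log T/T)^{2/(p+4)})$ with probability at least $1-\eta(m)-O(1/n)$. This is the iid minimax order, while the bound in [1] is at best of order $T^{-1/(p+2)}$.

The effective sample size $T/\tau$ has the right order. Consider the chain that is redrawn from $P$ with probability $1/h$ at each date and otherwise stays put. It satisfies Assumption 1 with $\beta_j=(1-1/h)^j$ and $\tau=2h$, so Theorem 1 applies with $n\asymp T/h$. Its path contains only about $T/h$ draws.

The same chain shows that (ii) cannot be dropped. If $P$ is Bernoulli$(1/h)$, then (i) holds with $\beta_j=1/j$ for every $h$. Distinguishing $P$ from the point mass at zero takes of order $h$ iid observations, but of order $h^2$ observations of the chain.

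Nor can (i) be replaced by strong mixing.

**Proposition 1** (Failure under Strong Mixing). *For every $T$ there are a finite set $\mathcal X$, a family $\mathcal P$ of laws on it, and a parameter $\theta:\mathcal P\to\{0,1\}$ with the following properties. Two iid observations determine $\theta(P)$ with probability at least $0.99$. Each $P\in\mathcal P$ is the marginal law of a stationary Markov chain with $\rho_j\le2^{-j}$. Every test based on $T$ observations of these chains errs with probability at least $0.49$ for some $P$.*

These chains have strong mixing coefficients at most $2^{-j}$, and they satisfy (ii) with $\tau=3$.

Theorem 1 concerns the information in the sample. It does not say that the original iid procedure works unchanged. The choice of $m$ requires bounds on the dependence, the constants are large, and direct computation of $\mathcal U\psi$ takes exponential time.

## 3 Minimax Rates and Regularized Prediction Problems

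Let $\mathcal P$ be any family of laws on $\mathcal X$, and let $\theta:\mathcal P\to\Theta$ take values in a separable pseudometric space $(\Theta,d)$. Define the iid minimax accuracy
$$r_n:=\inf\Big\{\varepsilon>0:\ \sup_{P\in\mathcal P}P^n\big(d(\hat\theta,\theta(P))>\varepsilon\big)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.$$
Define $r_T^{\rm dep}$ in the same way for estimators based on $x_1,\dots,x_T$. The supremum now runs over all stationary processes with marginal law in $\mathcal P$ that satisfy Assumption 1 with given $\tau$ and $(\beta_j)$. These include the iid processes, so $r_T\le r_T^{\rm dep}$.

We call $d$ *Hilbertian* if $d(a,b)=\|\iota(a)-\iota(b)\|$ for some map $\iota$ into a Hilbert space.

**Theorem 2** (Minimax Rates). *There are constants $c,C>0$, depending only on $\tau$ and $(\beta_j)$, such that the following hold for all $\mathcal X,\mathcal P,\theta,d$ as above and all $T\ge C$.*

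**A.** *If $d$ is Hilbertian, then*
$$r_T\le r_T^{\rm dep}\le9\,r_{\lfloor cT\rfloor}.\tag{5}$$

**B.** *For arbitrary $d$,*
$$r_T\le r_T^{\rm dep}\le C\,(\log T)\;r_{\lfloor cT/\log^2T\rfloor}.\tag{6}$$

No smoothness, convexity, domination or entropy condition is placed on the model, which may change with $T$.

Part A covers all testing problems (take $\Theta=\{0,1\}$), all real functionals, and the $L_2$, Hellinger and maximum mean discrepancy distances. It covers the $L_1$ distance with 81 in place of 9, because the square root of that distance is Hilbertian. For instance, on an alphabet of size $N$ and at fixed accuracy, uniformity can be tested from $O(\sqrt N)$ iid observations (Paninski [10]). Entropy can be estimated from $O(N/\log N)$ (Valiant and Valiant [17]). By (5), the same orders hold for the marginal law of every process satisfying Assumption 1.

Part B covers the three kinds of deviation studied in [1]: the uniform distance between continuous densities on a compact set, the Wasserstein distance, and suprema of integrals of uniformly bounded functions against densities. For each of them and for every model, a polynomial minimax rate keeps its exponent. We do not know whether the logarithms in (6) are necessary.

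We turn to prediction. Let $x_t=(y_t,\mathbf X_t)$ consist of a response and predictors, and let $Q(f):=\mathbb E\,\mathcal L(f(\mathbf X_0),y_0)$ be the expected cost. Let $\|\cdot\|_2$ be the $L_2$ norm of any $\sigma$-finite measure on the predictor space. This measure may be unknown, as the law of $\mathbf X_0$ is.

Let $\hat f_n$ be a learning rule, jointly measurable in its $n$ training points and its argument. Define $f_T(z):=\mathcal U(\hat f_n(z))$ for each $z$, and write $\mathbb E_{\rm iid}$ for expectation under $P^n$.

**Theorem 3** (Statistical Guarantees). *Under the conditions of Theorem 1, for every measurable $f^\star$,*
$$\mathbb E\big[\|f_T-f^\star\|_2^2\,1_G\big]\le(1+\gamma)\,\mathbb E_{\rm iid}\|\hat f_n-f^\star\|_2^2.\tag{7}$$
*Suppose further that $\hat f_n$ takes values in a convex class $\mathcal F$, that $Q$ is finite and $\kappa$-strongly convex on $\mathcal F$ for $\|\cdot\|_2$, and that $f^\star$ minimizes $Q$ over $\mathcal F$. Then*
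$$\kappa\,\mathbb E\big[\|f_T-f^\star\|_2^2\,1_G\big]\le3\,\mathbb E_{\rm iid}\big[Q(\hat f_n)-Q(f^\star)\big].\tag{8}$$

Thus every iid bound on the expected excess cost yields a time series guarantee with $n\asymp T$. The predictor $f_T$ need not belong to $\mathcal F$.

For the Support Vector Machines considered in [1], let $\mathcal F$ be the $R$-ball of a reproducing kernel Hilbert space with kernel bounded by one. Let the cost be $L$-Lipschitz in its first argument, with $Q$ as in Theorem 3. Take $\hat f_n$ to minimize the empirical cost plus $\lambda\|f\|_{\mathcal F}$ over $\mathcal G\subseteq\mathcal F$. The Rademacher complexity bound (see Bartlett and Mendelson [2]) and (8) give the oracle inequality
$$\kappa\,\mathbb E\big[\|f_T-f^\star\|_2^2\,1_G\big]\le3\inf_{g\in\mathcal G}\big\{Q(g)-Q(f^\star)+\lambda\|g\|_{\mathcal F}\big\}+O\big(LR/\sqrt n\big).$$
Unlike the inequality in [1], it requires no density and does not deteriorate with the dimension.

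## 4 Proofs

We use two classical facts.

*Berbee's lemma* ([3]; see Rio [12], Lemma 5.1). Let $V,W$ be random elements of Polish spaces, and let $\xi$ be a uniform variable independent of them. There is a measurable function $W^*$ of $(V,W,\xi)$ that has the law of $W$ and is independent of $V$. Moreover, $\mathbb P(W^*\ne W)$ equals the absolute regularity coefficient between $V$ and $W$.

*Hoeffding's decomposition* (see van der Vaart [18], Section 11.4). A symmetric $\psi\in L_2(P^n)$ satisfies
$$\psi(y_1,\dots,y_n)=\sum_{I\subseteq\{1,\dots,n\}}\psi_{|I|}(y_I),\qquad \sigma^2(\psi)=\sum_{l=1}^n\sigma_l^2,\qquad\sigma_l^2:=\binom nlP^l\psi_l^2.\tag{9}$$
Here $\psi_0=P^n\psi$, and each $\psi_l$ with $l\ge1$ is symmetric and integrates to zero in each argument. We fix real symmetric versions of $\psi_l$ for $l<n$ and define $\psi_n$ by (9). The identity then holds everywhere.

**Proof of Theorem 1.** Regard $\psi$ as a function of $2^J$ variables, where $n\le2^J<2n$, and symmetrize it. This preserves its mean and does not increase its variance. For (1) we may therefore assume that $\psi$ is symmetric, $n=2^J$ and $T\ge16nm$.

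*Step 1: a forest of dates.* Lay out $4n$ intervals of $m$ dates each, called leaves. The distance from the end of leaf $q$ to the start of leaf $q+1$ is $m2^{\lfloor i/2\rfloor}$, where $2^i$ is the largest power of two dividing $q$. The total span is at most
$$4nm+4nm\sum_{i\ge0}2^{-i+\lfloor i/2\rfloor}=16nm.$$

For $0\le i\le J$, a *node of level $i$* is the union of the leaves numbered $(q-1)2^i+1,\dots,q2^i$ for some $q$. A node of positive level is the union of its two children. Put $k_i:=n2^{-i}$. There are $4k_i$ nodes of level $i$, and each contains $nm/k_i$ dates. Each lies at distance at least $m2^{\lfloor i/2\rfloor}$ from all earlier leaves.

*Step 2: the statistic.* We define a number $H_i(B)$ for each set $B$ of $k_i$ nodes of level $i$. At level zero, $H_0(B)$ is the average of $\psi(x_{t_1},\dots,x_{t_n})$ over all choices of one date from each leaf of $B$.

Let $i<J$ and $k:=k_i$. Let $c_0,\dots,c_{k/2}$ be the Lagrange coefficients for which
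$$\sum_{j=0}^{k/2}c_j\,p(j)=p(k)\quad\text{for every polynomial $p$ of degree at most }k/2.\tag{10}$$
Explicitly, $c_j=\prod_{h\ne j}(k-h)/(j-h)$, with $h$ ranging over $0,\dots,k/2$. Hence $\sum_jc_j=1$ and
$$\sum_j|c_j|=\sum_j\binom kj\binom{k-j-1}{k/2-j}\le\sum_j\binom kj2^{k-j}\le3^k.\tag{11}$$

Let $A$ be a set of $k/2$ nodes of level $i+1$. Let $V(A)$ consist of the $3k$ nodes of level $i$ that are not children of members of $A$. Given $S\subset V(A)$ with $|S|=k$, and $0\le j\le k/2$, form a random set $B_j$ as follows. Choose $j$ members of $A$, take one child of each, and add $k-j$ members of $S$, all uniformly at random. Write $\mathsf E$ for the average over these choices, with the data held fixed. Set
$$L(A,S):=\sum_{j=0}^{k/2}c_j\,\mathsf E H_i(B_j),\qquad H_{i+1}(A):=\min_{\substack{W\subset V(A)\\|W|=2k}}\ \max_{\substack{S\subset W\\|S|=k}}L(A,S).\tag{12}$$

Finally, $\mathcal U\psi:=H_J(\{v_1\})$, where $v_1$ is the first node of level $J$. This definition makes sense for every measurable $\psi$. If $\psi$ equals one on all tuples of observations, then $\mathcal U\psi=1$.

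*Step 3: an algebraic identity.* For disjoint nodes $u_1,\dots,u_l$, let $\psi_l(u_1,\dots,u_l)$ be the average of $\psi_l(x_{t_1},\dots,x_{t_l})$ over $t_1\in u_1,\dots,t_l\in u_l$. For a set $B$ of $k$ disjoint nodes, let $\bar\psi_l(B)$ be the average of this quantity over the $l$-subsets of $B$. Define
$$\Lambda(B):=\sum_{l=0}^k\binom nl\bar\psi_l(B),\qquad R(B):=\sum_{k/2<l\le k}\binom nl\bar\psi_l(B).$$
These quantities depend on $P$ and serve only in the analysis. By (9), $H_0(B)=\Lambda(B)$ for every set of $n$ leaves.

Take $A,S$ as in Step 2, and $l\le k/2$. Let $\mu_{l,r}$ be the average of $\psi_l$ over $r$ members of $A$ and $l-r$ members of $S$. Averaging over a uniformly chosen child of a node amounts to averaging over the node. Therefore
$$\mathsf E\bar\psi_l(B_j)=\binom kl^{-1}\sum_{r=0}^l\binom jr\binom{k-j}{l-r}\mu_{l,r}.$$
The right side is a polynomial in $j$ of degree at most $l$. Its value at $j=k$ is $\mu_{l,l}=\bar\psi_l(A)$. By (10),
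$$\sum_jc_j\,\mathsf E\Lambda(B_j)=\Lambda(A)+\sum_jc_j\,\mathsf ER(B_j).\tag{13}$$

*Step 4: the event $G$.* Attach an independent uniform variable to each node $v$. Apply Berbee's lemma to $X_v:=(x_t)_{t\in v}$ and the observations in all earlier leaves, obtaining a copy $X_v^*$. For the first node of each level take $X_v^*=X_v$.

The copies attached to any fixed family of pairwise disjoint nodes are independent, even if their levels differ. Indeed, the copy attached to the last node is independent of the earlier leaves and the other uniform variables taken jointly. The remaining copies are functions of those variables, so the assertion follows by induction.

Call $v$ *faulty* if $X_v^*\ne X_v$. At level $i$ this has probability at most $\beta_{m2^{\lfloor i/2\rfloor}}$. Call a node of level less than $J$ *blocked* if one of its strict ancestors has a faulty child. In particular, an unblocked node of such a level is not faulty.

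Let $Z_i$ be the proportion of faulty nodes at level $i$. At any level, the proportion of blocked nodes is at most $Z:=2\sum_{i<J}Z_i$. Put $G:=\{Z\le1/4\}$. This event does not involve $\psi$, and by Markov's inequality
$$\mathbb P(G^c)\le8\sum_{i\ge0}\beta_{m2^{\lfloor i/2\rfloor}}=\eta(m).$$

*Step 5: a pathwise error bound.* The *anchor* of a node is the smallest non-faulty node containing it, if there is one. Call a set of $k_i$ nodes of level $i$ *clean* if every member has an anchor and the anchors of different members are disjoint. The set $\{v_1\}$ is clean.

We claim that if $A$ is clean and $S\subset V(A)$ consists of unblocked nodes, then every realization of $B_j$ is clean. There are three kinds of pairs to check.

- The anchor of a chosen child lies inside the anchor of its parent. The anchors of the chosen children are therefore pairwise disjoint.
- The members of $S$ are their own anchors, and are pairwise disjoint.
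- Let $u$ be a chosen child and $v\in S$, so that $u\ne v$. If $u$ is its own anchor, that anchor is disjoint from $v$. Otherwise its anchor has a higher level and has a faulty child. If this anchor met $v$, it would be a strict ancestor of $v$, and $v$ would be blocked.

This proves the claim.

For $i<J$, let $M_i$ be the maximum of $|R(B)|$ over the clean sets of level $i$, or zero if there are none. Put $\Delta_0:=0$ and $\Delta_{i+1}:=3^{k_i}(\Delta_i+M_i)$. We show by induction that, on $G$,
$$|H_i(B)-\Lambda(B)|\le\Delta_i\quad\text{for every clean set $B$ of level }i.\tag{14}$$

This holds for $i=0$. Suppose it holds at level $i$, put $k=k_i$, and let $A$ be clean at level $i+1$. By the claim, (11) and (13), every $S\subset V(A)$ made of $k$ unblocked nodes satisfies
$$|L(A,S)-\Lambda(A)|\le\Delta_{i+1}.$$
On $G$, at most $k$ nodes of level $i$ are blocked. Since $|V(A)|=3k$, some $W$ in (12) has no blocked node. This gives $H_{i+1}(A)\le\Lambda(A)+\Delta_{i+1}$. Also, every $W$ in (12) contains $k$ unblocked nodes. This gives $H_{i+1}(A)\ge\Lambda(A)-\Delta_{i+1}$, and (14) follows.

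Since $k_i+k_{i+1}+\dots\le2k_i$, we conclude that
$$|\mathcal U\psi-\Lambda(\{v_1\})|\,1_G\le\sum_{i<J}9^{k_i}M_i.\tag{15}$$

*Step 6: second moments.* Put $\delta:=e\tau/m\le2^{-32}$. Fix a level $i$ and let $k=k_i$. Fix a set $B$ of $k$ nodes of that level, together with pairwise disjoint nodes $a(u)\supseteq u$, $u\in B$. Let $\psi_l^*$, $\bar\psi_l^*$ and $R^*$ be computed as in Step 3, but with the observations of $u$ read from $X^*_{a(u)}$.

By Step 4 these $k$ vectors of observations are independent, and each has its original law. Apply Assumption 1.(ii) to one argument at a time, conditionally on the others. For distinct $u_1,\dots,u_l\in B$ this gives
$$\mathbb E\,\psi_l^*(u_1,\dots,u_l)^2\le\Big(\frac{\tau k}{nm}\Big)^lP^l\psi_l^2.$$
Terms indexed by different subsets of $B$ are orthogonal, because $\psi_l$ is centered in each argument. Using $\binom nl/\binom kl\le(en/k)^l$, we obtain, for $1\le l\le k$,
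$$\mathbb E\Big[\binom nl\bar\psi_l^*(B)\Big]^2\le\frac{\binom nl}{\binom kl}\Big(\frac{\tau k}{nm}\Big)^l\sigma_l^2\le\delta^l\sigma_l^2.\tag{16}$$
For $i<J$ it follows that $\mathbb E R^*(B)^2\le\delta^{k/2+1}\sigma^2(\psi)$.

If $B$ is clean with anchors $a(u)$, then $R(B)=R^*(B)$. So $M_i^2$ is at most the sum of $R^*(B)^2$ over all deterministic pairs $(B,a)$, which we now count.

There are at most $2^{4k}$ sets $B$. Given $B$, the map $a$ is determined by the heights $h_u\ge0$ of $a(u)$ above $u$. Disjointness gives $\sum_u2^{h_u}\le4k$, and hence $\sum_uh_u\le2k$ by convexity. This leaves at most $\binom{3k}k\le2^{3k}$ choices. Thus
$$\mathbb EM_i^2\le2^{7k}\delta^{k/2+1}\sigma^2(\psi).$$
Since $9\cdot2^{7/2}<2^7$ and $\delta^{1/4}\le2^{-8}$,
$$9^k(\mathbb EM_i^2)^{1/2}\le2^{-k}\sqrt\delta\,\sigma(\psi).$$

Summing over $k=2,4,8,\dots$ bounds the $L_2$ norm of the right side of (15) by $\frac12\sqrt\delta\,\sigma(\psi)$. By (16) with $k=l=1$, the $L_2$ norm of $\Lambda(\{v_1\})-P^n\psi$ is at most $\sqrt\delta\,\sigma(\psi)$. As $\frac94e<7$, this proves (1).

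For (2), the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E[(\mathcal U\psi-z)^21_G]\le\big(|P^n\psi-z|+\sqrt\gamma\,\sigma(\psi)\big)^2\le(1+\gamma)P^n(\psi-z)^2.$$

*Part B.* Say that a measurable set $E\subseteq\mathcal X^n$ is *accepted* if $\mathcal U1_E>1/2$. By (1) and Chebyshev's inequality,
$$\begin{aligned}\mathbb P(\{E\text{ accepted}\}\cap G)&\le16\gamma P^n(E)&&\text{if }P^n(E)\le1/4,\\ \mathbb P(\{E\text{ not accepted}\}\cap G)&\le16\gamma P^n(E^c)&&\text{if }P^n(E)\ge3/4.\end{aligned}\tag{17}$$
Note that $\gamma<10^{-9}$.

For $j\in\mathbb Z$ put $E_j:=\{|\psi-js|\le3s/2\}$. Let $\mathcal U_s\psi:=js$ for the first accepted $E_j$ in a fixed enumeration of $\mathbb Z$, and zero if there is none.

Some $E_j$ contains $\{|\psi-z|\le s\}$. The sets $E_j$ with $|js-z|>3s$ lie inside $\{|\psi-z|>s\}$, and each point belongs to at most four of them. By (17), the left side of (3) is at most $80\gamma P^n(|\psi-z|>s)$, which proves (3).

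*Part C.* By (1), the value on one stretch deviates from $P^n\psi$ by more than $8\sigma(\psi)\sqrt{\tau/m}$ with probability at most $1/8+\eta(m)$. Given the earlier stretches, this probability is at most $1/8+\eta(m)+\phi_m\le1/4$. By the Azuma–Hoeffding inequality, at least half of the stretches deviate with probability at most $e^{-q/8}$. This is the median argument of Nemirovsky and Yudin [9]. □

**Proof of Proposition 1.** Let $u_t\in\{-1,1\}^N$ have independent coordinates, each a stationary chain that changes sign with probability $1/4$. The product of the coordinates in a set $I$ is an eigenfunction of the transition operator with eigenvalue $2^{-|I|}$. These products form an orthonormal basis, so the Markov property gives $\rho_j=2^{-j}$.

Call $u,v$ *distant* if $\langle u,v\rangle<2^{-T}N$. By the law of large numbers, we can fix $N$ so large that each of the following has probability at least $0.99$: two independent uniform points are distant, and $u_1,\dots,u_T$ contain no distant pair.

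For $\theta\in\{0,1\}$, consider the binary arrays $b(u,v)$ that satisfy $b(u,v)+b(v,u)=\theta\pmod2$ on distant pairs and vanish elsewhere. Put $x_t:=(u_t,b(u_t,\cdot))$. Its marginal law determines $b$, and hence $\theta$. Two observations with distant first components reveal $\theta$.

Now draw $\theta$ uniformly, and then draw $b$ uniformly given $\theta$, independently of $(u_t)$. When the path contains no distant pair, the observations include at most one of the two bits attached to each distant pair. Given such a path, they are independent of $\theta$. The average error probability of any test is therefore at least $0.99/2$. □

**Proof of Theorem 2.** Fix $m\ge2^{34}\tau$ with $\eta(m)\le1/100$. In each part we specify $n$ and take any $\varepsilon>r_n$. We then fix an estimator $\hat\theta$ with $P^n(d(\hat\theta,\theta(P))>\varepsilon)\le1/4$ for all $P\in\mathcal P$. Write $\theta$ for the true value.

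*Part A.* Take $n:=\lfloor T/(32m)\rfloor$. The Gaussian kernel is positive definite on Hilbert space (Schoenberg [14]). So there is a continuous map $\Psi$ from $\Theta$ to the unit sphere of a separable Hilbert space with
$$\langle\Psi(a),\Psi(b)\rangle=\exp\big(-d(a,b)^2/(16\varepsilon^2)\big).$$

Let $\mu:=P^n\Psi(\hat\theta)$. Define $\hat\mu$ by applying $\mathcal U$ to each coordinate of $\Psi(\hat\theta)$ in an orthonormal basis. Set $\hat\mu:=0$ if the resulting coordinates are not square summable. Summing (1) over the coordinates gives $\mathbb E[\|\hat\mu-\mu\|^21_G]\le\gamma$. Hence $\|\hat\mu-\mu\|\le1/5$ with probability at least $0.99-25\gamma>3/4$.

We have $\langle\mu,\Psi(\theta)\rangle\ge\frac34e^{-1/16}>0.7$. If $d(a,\theta)>9\varepsilon$, then $\langle\mu,\Psi(a)\rangle\le\frac14+e^{-4}<0.3$. Output the first $a$ in a fixed dense sequence with $\langle\hat\mu,\Psi(a)\rangle>1/2$, or a fixed point if there is none. When $\|\hat\mu-\mu\|\le1/5$, such an $a$ exists and lies within $9\varepsilon$ of $\theta$. This proves (5).

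*Part B.* Put $K:=\lceil2\log_2T\rceil$ and $M:=\lceil\log T\rceil$. We use $KM+2$ stretches of length $T_0:=\lfloor T/(2KM+4)\rfloor$, separated by $T_0$ dates. Take $n:=\lfloor T_0/(32m)\rfloor$, which is of order $T/\log^2T$.

Write $D(a,s)$ for the closed ball of radius $s$ about $a$. We construct finitely supported probability measures $w_0,\dots,w_K$ on $\Theta$ that satisfy, with high probability,
$$w_j(D(\theta,s_j))\ge\pi_j,\qquad s_j:=(2j+1)\varepsilon,\quad\pi_0:=T^{-n},\quad\pi_{j+1}:=\sqrt{\pi_j}/640.\tag{18}$$
The trade between radius and mass is in the spirit of the region growing argument of Seymour [16].

*Initial stage.* Let $w_0$ be the law of $\hat\theta$ evaluated on $n$ draws with replacement from the first stretch. If (18) fails for $j=0$, then every such tuple lies in $E:=\{d(\hat\theta,\theta)>\varepsilon\}$, so that $\mathcal U1_E=1$. By (17), this has probability at most $0.01+4\gamma$.

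*Stage $j+1$.* For each atom $a$ of $w_j$, define
$$E_a:=\big\{y\in\mathcal X^n:\ d(\hat\theta(y),a)\le s_j+\varepsilon,\ \ w_j(D(\hat\theta(y),s_j+\varepsilon))\le\sqrt{\pi_j}\big\}.$$
Let $S_q$, $1\le q\le M$, be the set of atoms $a$ for which $E_a$ is accepted on the $q$-th of the next $M$ stretches. Put
$$w_{j+1}:=\frac12w_j+\frac1{2M}\sum_{q=1}^Mw_j(\cdot\mid S_q),$$
where conditioning on the empty set leaves $w_j$ unchanged.

Suppose that (18) holds for $j$. If $w_j(D(\theta,s_{j+1}))>\sqrt{\pi_j}$, then (18) holds for $j+1$ because $w_{j+1}\ge w_j/2$.

Otherwise, put $D_j:=D(\theta,s_j)$. For each atom $a\in D_j$, the set $E_a$ contains $\{d(\hat\theta,\theta)\le\varepsilon\}$, so $P^n(E_a)\ge3/4$. The definition of $E_a$ also gives $\sum_aw_j(a)P^n(E_a)\le\sqrt{\pi_j}$.

Consider first a stretch independent of the earlier data, condition on those data, and let $S$ be its set of accepted atoms. By (17), $\mathbb P(\{a\in S\}\cap G)\le4P^n(E_a)$ for every atom; the bound is trivial when $P^n(E_a)>1/4$. Using also the second line of (17),
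$$\mathbb E[w_j(S)1_G]\le4\sqrt{\pi_j},\qquad\mathbb E[w_j(D_j\setminus S)1_G]\le4\gamma\,w_j(D_j).$$
With probability at least $0.99-0.1-8\gamma>3/4$, we have both $w_j(S)\le40\sqrt{\pi_j}$ and $w_j(D_j\cap S)\ge\pi_j/2$. Then $w_j(D_j\mid S)\ge\sqrt{\pi_j}/80$, and we say that the stretch *succeeds*.

By Berbee's lemma, the $M$ actual stretches have copies that are independent of each other and of the earlier stages. Each copy differs from its stretch with probability at most $\beta_{T_0}$. Fewer than $M/2$ copies succeed with conditional probability at most $e^{-M/8}$. More than $M/4$ copies differ from their stretches with probability at most $4\beta_{T_0}$. Outside these two events at least $M/4$ actual stretches succeed, and $w_{j+1}(D_j)\ge\sqrt{\pi_j}/640$.

Thus the probability that (18) holds for $j$ and fails for $j+1$ is at most $e^{-M/8}+4\beta_{T_0}$.

*Final stage.* Since $2^K\ge n\log_2T$, we have $\pi_K\ge640^{-2}\pi_0^{2^{-K}}\ge10^{-6}$. Among the atoms $a$ with $w_K(D(a,2s_K))\ge10^{-6}$, select greedily a maximal family with pairwise distances exceeding $4s_K$. The corresponding balls are disjoint, so the family has at most $10^6$ members. If (18) holds for $K$, every atom in $D(\theta,s_K)$ is eligible. Hence some member of the family lies within $5s_K$ of $\theta$.

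Use the last stretch to output the first member $a$ for which $\{d(\hat\theta,a)\le5s_K+\varepsilon\}$ is accepted, or a fixed point if there is none. This set has $P^n$-probability at least $3/4$ if $d(a,\theta)\le5s_K$, and at most $1/4$ if $d(a,\theta)>5s_K+2\varepsilon$. By (17) and Berbee's lemma, the output lies within $(10K+7)\varepsilon$ of $\theta$, except with additional probability $0.01+4\cdot10^6\gamma+\beta_{T_0}$.

The total failure probability is at most
$$0.03+\beta_{T_0}+K\big(e^{-M/8}+4\beta_{T_0}\big).$$
Monotonicity and $\sum_j\beta_j/j<\infty$ imply $\beta_j\log j\to0$. The bound is therefore below $1/4$ once $T$ exceeds a constant that depends only on $\tau$ and $(\beta_j)$. Since $r_n$ is nonincreasing in $n$, (6) follows. □

**Proof of Theorem 3.** By (12), $f_T(z)$ is a continuous function of finitely many values of the learning rule. It is therefore jointly measurable in $z$ and the data. For each $z$, apply (2) to the statistic $\hat f_n(z)$ with target $f^\star(z)$. The inequality is trivial if that statistic is not square integrable. Integrating over $z$ gives (7) by Tonelli's theorem.

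For $f\in\mathcal F$ and $0<\lambda<1$, strong convexity and the optimality of $f^\star$ give
$$Q(f^\star)\le Q((1-\lambda)f^\star+\lambda f)\le(1-\lambda)Q(f^\star)+\lambda Q(f)-\tfrac\kappa2\lambda(1-\lambda)\|f-f^\star\|_2^2.$$
Dividing by $\lambda$ and letting $\lambda\to0$ yields $\kappa\|f-f^\star\|_2^2\le2(Q(f)-Q(f^\star))$. Apply this to $f=\hat f_n$, and use (7) and $2(1+\gamma)\le3$ to obtain (8). □
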